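# Depth Turns Gaussian Noise Injections into Asymmetric Stable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camuto et al. (2021) proposed that stochastic gradient descent (SGD) with Gaussian noise injections (GNIs) behaves like a stochastic differential equation (SDE) with asymmetric $\alpha$-stable noise, and that the asymmetry biases training. Their model was fitted to experiments, and it appears to conflict with the central limit theorem, since the gradient noise has moments of all orders. We derive asymmetric stable dynamics from the network itself. For ReLU-type networks of any fixed width with multiplicative GNIs, they appear when the depth is proportional to the logarithm of batch size over step-size, and an explicit equation gives $\alpha$. We then compute the implicit bias exactly. At $\alpha=1$, SGD follows the gradient flow of a different loss, although its gradients are unbiased and its step-size vanishes. For a linear readout, its stationary law can concentrate arbitrarily far from the true minimiser. Symmetrising the noise removes this bias.

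## 1 Introduction

Injecting Gaussian noise into the activations of a network changes training in two ways (Wei et al., 2020; Camuto et al., 2020). The *explicit effect* replaces the loss by its average $f$ over the noise. The *implicit effect* is the random part that remains in the gradients.

Camuto et al. (2021) found that this random part is skewed and heavy-tailed, and modelled SGD by

$$dw_t=-\nabla f(w_t)\,dt+\varepsilon\,d\mathbf L^{\alpha,\theta}_t,\tag{1.1}$$

where $\mathbf L^{\alpha,\theta}$ is a stable process with tail index $\alpha<2$ and skewness $\theta$. They argued that skewness moves the iterates away from the minima of $f$, and suggested symmetrising the noise as a remedy.

Two questions remained. First, why should the noise be stable? The same paper proves that it is sub-Weibull, so for a fixed network its small-step limit is Brownian. Second, is SGD really biased? Their theorem is an upper bound for the model (1.1), so it cannot show that a bias is present.

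We answer both questions for multiplicative GNIs and squared loss. Let $L$ be the depth, $B$ the batch size and $\eta$ the step-size. Let $\Lambda(p)$ be the logarithm of the $p$-th moment of the squared norm of the last hidden layer. Define $\alpha$ by

$$\alpha\Lambda'(\alpha)-\Lambda(\alpha)=\log(B/\eta).$$

As $L\to\infty$ and $\eta\to0$, we prove the following phase diagram.

| Index | Behaviour of SGD |
|---|---|
| $\alpha>2$ | Brownian fluctuations around gradient descent on $f$ |
| $1<\alpha<2$ | Asymmetric $\alpha$-stable fluctuations around gradient descent on $f$ |
| $\alpha=1$ | Gradient flow of a loss that keeps an explicit fraction of the variance penalty in $f$ |
| $1/2<\alpha<1$ | The penalty is lost; with a larger output scale, the limit is a nonlinear stable SDE with jumps of order one |

The hidden weights are deterministic and may differ from layer to layer. We first hold them fixed and train the remaining parameters, for which $f$ may be non-convex. Section 4.1 extends the fluctuation and bias theorems to two settings in which every weight is trained.

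## 2 Background

**Stable Distributions and Lévy Processes.** Let $\Gamma$ be a probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$, and put

$$\mu(dr,du)=r^{-1-\alpha}\,dr\,\Gamma(du),\qquad r>0.$$

Let $\mathcal P$ be a Poisson random measure with intensity $dt\otimes\mu$, and $\widetilde{\mathcal P}$ its compensated version. For $1<\alpha<2$, the variable $\int_0^1\!\int r\phi(u)\,d\widetilde{\mathcal P}$ is centred and $\alpha$-stable, with skewness

$$\theta=\int|\phi|^\alpha\operatorname{sgn}(\phi)\,d\Gamma\Big/\int|\phi|^\alpha\,d\Gamma.\tag{2.1}$$

We write $\Rightarrow$ for convergence in law, in the Skorokhod $J_1$ topology for processes. The standard normal distribution function is $\Phi$.

**SGD and Differential Equations.** The stable model of SGD is due to Şimşekli et al. (2019). It has been disputed on the ground that gradient noise has finite variance (Wu et al., 2021). Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) obtain power-law tails for stationary iterates at a fixed step-size, but no Lévy-driven limit. Shalova et al. (2024) derive limit dynamics for noise injection in a fixed network. None of these works obtains (1.1) from GNIs.

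**Sums of Random Products.** Our mechanism comes from the random energy model. Sums of exponentially many random exponentials, or of products of i.i.d. scalars, have Gaussian and stable phases. At a critical point they converge to half their mean. See Bovier et al. (2002), Ben Arous et al. (2005), Cranston and Molchanov (2005) and Kabluchko (2009). We take the form of the equation for $\alpha$, and the normalisation, from this literature. The threshold $\alpha=1$ is also the sample-size threshold of importance sampling (Chatterjee and Diaconis, 2018).

Huang and Hanin (2026) relate the same model to the top singular value of a sum of Gaussian matrix products. Hanin and Nica (2020) and Gürbüzbalaban and Hu (2021) obtain log-normal limits for a single pass through a network with random weights.

Our layers are nonlinear, inhomogeneous maps with degenerate transition kernels. The sharp estimates known for i.i.d. matrices (Buraczewski and Mentemeier, 2016) and for uniformly elliptic chains (Dolgopyat and Sarig, 2021) therefore do not apply directly, and we prove the ones we need.

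**Gaussian Noise Injections.** Fix a width $n\ge1$, a noise level $\sigma>0$, and $\kappa(t)=\max(t,at)$ with $a\in[0,1]$. Draw $(x,y)$ uniformly from a finite dataset with inputs in $\mathbb R^n\setminus\{0\}$. The noisy forward pass is

$$h_0=x,\qquad h_i=\kappa\big(W_i(\xi_i\circ h_{i-1})\big),\qquad i=1,\dots,L,$$

where the $\xi_i\sim\mathcal N(\mathbf 1,\sigma^2\mathrm{Id})$ are independent and $\circ$ is the entrywise product.

**Assumption 2.1.** The matrices $W_i$, which may depend on $L$, lie in a fixed compact set of invertible matrices with no zero entry. If $a=0$, there are also fixed $K$ and $\delta_0>0$ with the following property. From any unit vector at any layer, the next $K$ layers lead to $[\delta_0,1/\delta_0]^n$ with probability at least $\delta_0$.

The extra ReLU condition says that the noise can switch every neuron on. It holds, for example, if each $W_i$ has a column of constant sign (Section A.1).

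Put $m_s=\mathbb E|h_L|^s$ and

$$X=|h_L|^2/m_2,\qquad X'=|h_L|/m_1,\qquad U=h_L/|h_L|,$$

with $U$ arbitrary when $h_L=0$. The trained parameter is $w\in\mathbb R^d$. We treat a plain network (P) and a network with a skip branch (S):

$$\begin{aligned}
&\text{(P)}&&F=\tfrac{m_1}{m_2}M(w)h_L,&&\ell=\tfrac{m_2}{2m_1^2}\big(|F-y|^2-|y|^2\big),\\
&\text{(S)}&&F=\Psi(w,x)+m_2^{-1/2}M(w)h_L,&&\ell=\tfrac12|F-y|^2.
\end{aligned}$$

Here $\Psi$ and the matrix $M$ are $C^3$ in $w$. For instance, $M$ may be a linear readout or a product of linear layers, and $\Psi$ may be any smooth network. We also allow $M=M_L$ to converge in $C^3_{\rm loc}$, and then use its limit in all limiting objects. The constants fix the units of the output and the step-size so that the mean loss is of order one.

In both cases

$$\ell(w)=\ell_0(w)+X\,q(w,U),\qquad q(w,u)=\tfrac12|M(w)u|^2.\tag{2.2}$$

In (P), $\ell_0=-X'\langle y,MU\rangle$. In (S), $\ell_0=\frac12|\Psi-y|^2+\sqrt X\langle\Psi-y,MU\rangle$.

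The marginalised loss, which includes the explicit effect, is $f_L=\mathbb E\ell$. Let $\hat\ell_0,\hat\ell_1,\dots$ be independent averages of $B$ independent copies of $\ell$. SGD is

$$w_{k+1}=w_k-\eta\nabla\hat\ell_k(w_k).\tag{2.3}$$

Throughout, $L\to\infty$, $\eta\to0$, and the initial points are deterministic and convergent. The batch size may vary with $L$, and we set $N=B/\eta$.

## 3 The Implicit Effect at Large Depth

**The Accumulated Noise.** For $p>0$ define $\|X\|_p=(\mathbb EX^p)^{1/p}$ and

$$\Lambda(p)=\log\mathbb EX^p,\qquad I(p)=p\Lambda'(p)-\Lambda(p),\qquad dQ_p=e^{-\Lambda(p)}X^p\,d\mathbb P.$$

The measure $Q_p$ describes the forward passes responsible for the $p$-th moment. Let $\nu$ be the uniform probability measure on $\mathbb S\cap(0,\infty)^n$.

**Lemma 3.1.** *Let $p=p_L$ stay in a compact subset of $(0,\infty)$. For large $L$ we have $\Lambda''(p)\asymp L$ and $I(p)\asymp L$, and the $Q_p$-law of $U$ dominates $c\nu$ for a constant $c>0$. If that law converges to $\Gamma$, then under $Q_p$*

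$$\Big(\frac{\log X-\Lambda'(p)}{\sqrt{\Lambda''(p)}},\,U\Big)\Rightarrow\mathcal N(0,1)\otimes\Gamma.$$

Since $I'=p\Lambda''>0$, the equation

$$I(\alpha_L)=\log N\tag{3.1}$$

has at most one solution. We assume from now on that it has one and that $\alpha_L\to\alpha\in(1/2,\infty]$. Every finite $\alpha$ in this range is obtained by taking $N=\lceil e^{I(\alpha)}\rceil$, and then $L\asymp\log N$. If $L=o(\log N)$, then $\alpha=\infty$.

For example, if $n=1$, $a=1$ and $|x|=1$, then $\Lambda(p)=L[\log\mathbb E|\xi_1|^{2p}-p\log(1+\sigma^2)]$. For small $\sigma$ this gives $I(p)\approx2\sigma^2Lp^2$, so $\alpha\approx\sqrt{\log N/(2\sigma^2L)}$.

Define the noise scale

$$\varepsilon=\begin{cases}N^{1/\alpha_L-1}\,\|X\|_{\alpha_L}\,\big(2\pi\Lambda''(\alpha_L)\big)^{-1/(2\alpha_L)},&\alpha<2,\\ N^{-1/2}\,\|X\|_2,&\alpha>2.\end{cases}\tag{3.2}$$

For $\alpha\notin\{1,2\}$ it tends to zero (Section A.3). The first line contains the factor $\eta^{(\alpha-1)/\alpha}$ used in stable models of SGD.

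The weights are arbitrary, so we pass to a subsequence along which three bounded quantities converge:

- $\mathbb E[XUU^\top]\to\Sigma$;
- $\mathbb E[X'yU^\top]\to A$;
- the law of $U$ under $Q_{\min(\alpha_L,2)}$ converges to a measure $\Gamma$.

Lemma 3.1 shows that $\Sigma$ is positive definite. Since $\mathbb E\sqrt X\to0$ (Section A.3), we have $f_L\to f=f_{\rm fit}+f_{\rm var}$ in $C^3_{\rm loc}$, where

$$f_{\rm var}=\tfrac12\operatorname{tr}(M\Sigma M^\top),\qquad f_{\rm fit}=\begin{cases}-\langle A,M\rangle&\text{in (P)},\\ \frac12\mathbb E|\Psi-y|^2&\text{in (S)}.\end{cases}$$

The term $f_{\rm var}$ is the penalty on output variance created by the injections.

Although $X$ has all moments, its tail is a power law at the scale of the largest of $N$ samples.

**Proposition 3.1.** *Let $\alpha<2$ and $b=N\varepsilon$. Let $G_L$ be continuous functions on $[0,\infty)\times\mathbb S$ that converge locally uniformly to $G$. Suppose that $|G_L(r,u)|\le C\min(r^{p_1},r^{p_2})$ with $0\le p_1<\alpha<p_2$. Then*

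$$N\,\mathbb E\,G_L(X/b,U)\to\int G\,d\mu.$$

**Tails and Skewness of the Gradient Noise.** Call $v\in\mathbb R^d$ a *scaling direction* at $w$ if $\partial_vM(w)=M(w)\ne0$. For a linear readout and $w\ne0$, one can take $v=w$.

**Theorem 3.1.** *Let $1<\alpha<2$, let $N$ be an integer, and let $\ell^{(j)}$ be independent copies of $\ell$. For every $w$,*

$$\frac1\varepsilon\Big(\frac1N\sum_{j=1}^N\nabla\ell^{(j)}(w)-\nabla f_L(w)\Big)\Rightarrow\int_0^1\!\!\int r\,\nabla q(w,u)\,\widetilde{\mathcal P}(dt,dr,du).$$

*The limit is $\alpha$-stable. Its projection on any scaling direction is non-degenerate and has skewness $\theta=1$.*

**Remark 3.1.** The noise due to sampling the data is bounded and contributes $O(N^{-1/2})=o(\varepsilon)$, so the limit comes entirely from the implicit effect. In (P) with a linear readout, homogeneity gives $\langle W_i,\nabla_{W_i}\ell\rangle=\langle w,\nabla_w\ell\rangle$ for all $i$, with $m_1,m_2$ held fixed. The gradient of every layer therefore has a totally skewed stable component.

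## 4 SDE Limits for SGD with GNIs

Let $\bar w_{k+1}=\bar w_k-\eta\nabla f_L(\bar w_k)$ with $\bar w_0=w_0$. This is training with the explicit effect alone. It converges to the gradient flow $\bar w(t)$ of $f$, which exists for all time because $f$ is bounded below. Put

$$Y^L_t=\varepsilon^{-1}\big(w_{\lfloor t/\eta\rfloor}-\bar w_{\lfloor t/\eta\rfloor}\big).$$

**Theorem 4.1.** *Let $\alpha>1$ and $\alpha\neq2$. Then $Y^L\Rightarrow Y$, where*

$$dY_t=-\nabla^2f(\bar w(t))\,Y_t\,dt+dZ_t,\qquad Y_0=0.\tag{4.1}$$

*(i) If $\alpha<2$, then $Z_t=-\int_0^t\!\int r\,\nabla q(\bar w(s),u)\,\widetilde{\mathcal P}(ds,dr,du)$.*

*(ii) If $\alpha>2$, then $Z$ is a centred Gaussian process with independent increments and covariance $\int_0^t\!\int(\nabla q\nabla q^\top)(\bar w(s),u)\,\Gamma(du)\,ds$.*

In case (i), equation (4.1) is the linearisation of

$$dw_t=-\nabla f(w_t)\,dt-\varepsilon\int r\,\nabla q(w_{t-},u)\,\widetilde{\mathcal P}(dt,dr,du).$$

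This justifies (1.1) to first order in $\varepsilon$, with two corrections: the noise depends on the state, and its coordinates are dependent. Part (ii) shows that depth of order $\log N$ is needed for a stable limit.

When $\alpha<1$, the average of $N$ copies of $|h_L|^2$ is of order $\varepsilon m_2\ll m_2$. If we normalise the network by this typical value, the jumps are of order one and no linearisation is needed.

**Theorem 4.2.** *Let $1/2<\alpha<1$. Replace $m_2$ by $\varepsilon m_2$ in the formulas (P) or (S), keeping $f_{\rm fit}$ and $q$ as above. Then $w_{\lfloor t/\eta\rfloor}$ converges in law to the solution of*

$$dw_t=-\nabla f_{\rm fit}(w_t)\,dt-\int r\,\nabla q(w_{t-},u)\,\mathcal P(dt,dr,du),$$

*provided that this solution does not explode. This holds if both gradients have linear growth.*

**The Implicit Bias.** We return to the original normalisation. Suppose that

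$$\frac{\log N-I(1)}{\sqrt{\Lambda''(1)}}\to\tau\in[-\infty,\infty],\qquad\text{and put}\qquad f^\tau=f_{\rm fit}+\Phi(\tau)f_{\rm var}.$$

We have $\tau=\infty$ if $\alpha>1$ and $\tau=-\infty$ if $\alpha<1$. Every finite $\tau$ occurs at $\alpha=1$.

To isolate the role of skewness, we compare SGD with

$$w'_{k+1}=w'_k-\eta\nabla f_L(w'_k)-\eta s_k\big(\nabla\hat\ell_k-\nabla f_L\big)(w'_k),\tag{4.2}$$

where the $s_k$ are independent uniform signs. At any given state, the noise in (4.2) has the same norm and covariance as the noise in (2.3).

**Theorem 4.3.** *The following limits hold in probability, uniformly on each interval $[0,T]$ on which the limiting flow exists.*

*(i) SGD converges to the gradient flow of $f^\tau$.*

*(ii) The symmetrised iteration (4.2) converges to the gradient flow of $f$, for every $\tau$.*

Let $w$ be a critical point of $f$ with a scaling direction $v$. Then $\partial_vf^\tau(w)=-2(1-\Phi(\tau))f_{\rm var}(w)$, which is negative when $\tau<\infty$. So SGD leaves $w$, while the symmetrised iteration stays there.

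The shift persists at equilibrium. Dybiec et al. (2007) observed such shifts numerically for (1.1). We prove them for SGD itself.

**Theorem 4.4.** *Take scalar labels, $M(w)=w^\top$, and in (S) also $\Psi(w,x)=\langle w,x\rangle$. Let $\tau>-\infty$, and let $w_{*,L}$, $w_*$ and $w_*^\tau$ minimise $f_L$, $f$ and $f^\tau$. For large $L$, SGD has a unique stationary law $\pi_L$.*

*(i) We have $\pi_L\Rightarrow\delta_{w_*^\tau}$. In (P),*

$$w_*^\tau=\frac{w_*}{\Phi(\tau)},\qquad f(w_*^\tau)-f(w_*)=\Big(\frac1{\Phi(\tau)}-1\Big)^2\big(f(0)-f(w_*)\big).$$

*(ii) Let $1<\alpha<2$, $w_*\ne0$ and $H=\nabla^2f$. Under $\pi_L$,*

$$\varepsilon^{-1}(w-w_{*,L})\Rightarrow\int_0^\infty e^{-Ht}\,dZ_t,$$

*where $Z$ is as in Theorem 4.1(i) with $\bar w\equiv w_*$. The limit is centred, $\alpha$-stable and asymmetric, and some projection of it has non-zero mode and median. If $n=1$, then $\pi_L(|w|>|w_{*,L}|)\to1/\alpha$.*

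The condition $w_*\ne0$ holds in (S) when $\mathbb E[yx]\ne0$, and in (P) for ReLU networks with positive labels. In the latter case the shift in (i) can be arbitrarily large. For $\tau<0$, SGD settles at a marginalised loss worse than that of the zero predictor. A first-moment analysis cannot detect this: the recursion is affine, so $\mathbb Ew_k=\bar w_k$ for every $k$.

### 4.1 Training Every Layer

**Proposition 4.1.** *Consider the plain network with a linear readout, and let SGD update all weights with one common step-size. Put $\rho=m_1/m_2$. In each case below, Theorems 4.1 and 4.3(i) hold for $w$, with $\eta$ the step-size induced on $w$.*

*(i) The width is arbitrary and $\alpha<\infty$. The hidden weights start at $\lambda W_i$, where $\lambda$ is a sufficiently large constant independent of $L$. The readout is written as $\lambda^{-L}\rho\,w$.*

*(ii) The width is one, the labels are scalar, and all $L+1$ weights start at a common value. This value is written as $\rho^{1/(L+1)}(1+w/(L+1))$, with $\rho$ computed for $W_i=1$. The limiting map is $M(w)=e^w$.*

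In (i) the hidden weights barely move. In (ii) all layers contribute equally to learning.

## 5 Conclusion

Multiplicative Gaussian noise produces asymmetric stable dynamics once the depth is comparable to $\log(B/\eta)$, with tail index given by (3.1). For $1<\alpha<2$ the implicit effect displaces the iterates by order $\varepsilon$. At $\alpha=1$ the displacement is of order one, because part of the variance penalty is carried by forward passes too rare for SGD to see. The symmetrised iteration shows that asymmetry causes this bias.

Our regime is one of deep, narrow networks whose last hidden layer is dominated by noise. It does not cover the shallow, wide networks in the experiments of Camuto et al. (2021). Additive injections, cross-entropy loss, and substantial movement of the hidden weights at width above one remain open.

# Supplementary Document

## A Postponed Proofs

Sections A.1 and A.2 treat the forward pass, Section A.3 the gradient noise, and Sections A.4–A.7 the dynamics. The constants $c,C>0$ do not depend on $L$. Besides the classical central limit theorems, we use three tools.

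**(T1)** For independent centred $\zeta_j$ in a fixed dimension and $1<p\le2$,

$$\Big\|\max_m\Big|\sum_{j\le m}\zeta_j\Big|\Big\|_p\le C\Big(\sum_j\|\zeta_j\|_p^p\Big)^{1/p},$$

where $C$ is bounded for $p$ away from $1$. This combines von Bahr and Esseen (1965) with Doob's inequality.

**(T2)** Consider processes with independent increments, started at zero. They converge in $J_1$ to a stochastically continuous limit if their increments over $(s_L,t_L]$ converge in law to its increment over $(s,t]$ whenever $s_L\to s$ and $t_L\to t$. The case $s=t$ gives the tightness criterion of Aldous (1978).

**(T3)** Let $dw^L=g_L(w^L_-)\,dS^L$, with convergent deterministic initial points. Suppose that $S^L\Rightarrow S$ with tight total variations on compact intervals, and that $g_L\to g$ locally uniformly with $g$ locally Lipschitz. If $dw=g(w_-)\,dS$ has a global solution, then $w^L\Rightarrow w$. This is a special case of Kurtz and Protter (1991, Theorem 5.4).

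### A.1 Proof of Lemma 3.1

Write $T_iv=\kappa(W_i(\xi_i\circ v))$, $T_{i,j}=T_j\cdots T_{i+1}$ and $s=2p$. These maps are positively homogeneous. All bounds below are uniform over layers, unit vectors $v$, and $p$ in a compact set.

We have $|T_iv|\le C|\xi_i|$. The entries of $W_i$ are bounded away from zero, so each coordinate of $W_i(\xi_i\circ v)$ is Gaussian with bounded mean and variance in $[c,C]$. Hence

$$c\le\mathbb E|T_iv|^s\le C.\tag{A.1}$$

These facts also justify the example after Assumption 2.1, with $K=2$. Suppose that column $j$ of $W_{i+2}$ has constant sign. With probability at least $c$, we have $(T_{i+1}v)_j\ge1$ and $|T_{i+1}v|\le C$. With further probability at least $c$, coordinate $j$ of $\xi_{i+2}$ has that sign and modulus in $[C',C'+1]$, while its other coordinates lie in $[-1,1]$. For large $C'$, all the resulting activations lie in a fixed interval $[1,C'']$.

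Let $\mathcal J$ consist of all non-empty subsets of $[n]=\{1,\dots,n\}$ if $a=0$, and of $[n]$ alone if $a>0$. Let $G_\delta(J)$ be the set of vectors with support $J$ whose non-zero entries have modulus in $[\delta,1/\delta]$. Put $G_\delta=\bigcup_{J\in\mathcal J}G_\delta(J)$. The Gaussian bounds and Cauchy–Schwarz give

$$\mathbb E\big[|T_iv|^s;\,T_iv\notin G_\delta\big]\le\omega(\delta),\qquad\omega(\delta)\to0\ \text{ as }\delta\to0.\tag{A.2}$$

If $a>0$, take $K=1$ and $\delta_0$ small. Then in both cases $T_{i,i+K}v\in G_{\delta_0}([n])$ with probability at least $c$. From such a point, the next pre-activation has a Gaussian density bounded below on $[-2,2]^n$, because the weights are uniformly invertible. With $D=K+1$, we obtain

$$\mathbb P(T_{i,i+D}v\in\cdot)\ge c\operatorname{Leb}\{z\in[-2,2]^n:\kappa(z)\in\cdot\}.\tag{A.3}$$

The main estimate says that future growth depends on the current direction only through a bounded factor.

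**Lemma A.1.** *Let $V_i(v)=\mathbb E|T_{i,L}v|^s$, and let $\overline V_i$ and $\underline V_i$ be its supremum and infimum on $\mathbb S$. Then $\overline V_i\le C\underline V_i$ for all $i\le L$.*

*Proof.* By (A.1), $\overline V_i\le C\overline V_{i+1}$ and $\underline V_i\ge c\underline V_{i+1}$. This proves the claim for $i>L-D$.

We first show that

$$V_j(v)\le C_\delta V_j(v')\qquad\text{for }v,v'\in G_\delta(J).\tag{A.4}$$

This is clear for $j=L$. For $j<L$, let $\varphi_v$ be the density of $\xi_{j+1}\circ v$ on $\mathbb R^J$. In polar coordinates on $\mathbb R^J$,

$$V_j(v)=\int V_{j+1}\big(\kappa(W_{j+1}u)\big)\Big[\int_0^\infty r^{s+|J|-1}\varphi_v(ru)\,dr\Big]du.$$

The bracket lies between two positive constants depending on $\delta$. This proves (A.4).

Now let $i\le L-D$ and $\delta\le1/2$. By (A.3), $T_{i,i+D}v$ hits each $G_{1/2}(J)$, $J\in\mathcal J$, with probability at least $c$. So (A.4) gives $\sup_{G_\delta}V_{i+D}\le C_\delta\underline V_i$. Using (A.2),

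$$\overline V_i\le C\,\overline V_{i+D-1}\le C\sup_{G_\delta}V_{i+D}+C\omega(\delta)\overline V_{i+D}\le C'_\delta\underline V_i+C\omega(\delta)\overline V_{i+D}.$$

Since $\underline V_i\ge c\underline V_{i+D}$, it follows that

$$\overline V_i/\underline V_i\le C'_\delta+C'\omega(\delta)\,\overline V_{i+D}/\underline V_{i+D},$$

where $C'$ does not depend on $\delta$. Choose $\delta$ with $C'\omega(\delta)\le1/2$ and iterate. ∎

*Proof of Lemma 3.1.* **The tilted chain.** We work under $Q=Q_p$, under which no $h_i$ vanishes. Put $U_i=h_i/|h_i|$, $\chi_i=2\log(|h_i|/|h_{i-1}|)$ and $\mathcal F_i=\sigma(x,y,h_1,\dots,h_i)$. Then

$$\log X=2\log|x|-\log m_2+\sum_{i=1}^L\chi_i$$

has mean $\Lambda'(p)$ and variance $\Lambda''(p)$. Given $\mathcal F_i$, the vector $h_j/|h_i|$ has law

$$\frac{V_j(v)}{V_i(u)}\,\mathbb P(T_{i,j}u\in dv),\qquad u=U_i.$$

By Lemma A.1, the ratio is comparable to $|v|^s$ when $j-i\le D$. Taking $j=i+1$ gives $\mathbb E_Q[\chi_{i+1}^4\mid\mathcal F_i]\le C$. Taking $j=i+D$, and restricting (A.3) to positive vectors with $1\le|v|\le e^{1/2}$, gives

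$$Q\big((U_{i+D},\,\chi_{i+1}+\dots+\chi_{i+D})\in\cdot\mid\mathcal F_i\big)\ge c_0\,\nu\otimes\mathrm{Unif}[0,1].\tag{A.5}$$

In particular, the law of $U$ dominates $c_0\nu$. The Markov chain $(U_i)$ also forgets its starting point geometrically fast in total variation. Applying (A.5) to successive blocks, starting from the last, we get for bounded $\phi$

$$\big|\mathbb E_Q[e^{\mathrm it\log X}\phi(U)]\big|\le\|\phi\|_\infty\Big(1-c_0+c_0\Big|\frac{\sin(t/2)}{t/2}\Big|\Big)^{\lfloor L/D\rfloor}.\tag{A.6}$$

Expanding at $t=0$ with $\phi=1$ shows that $\Lambda''(p)\ge cL$.

**The central limit theorem.** We use a martingale decomposition, as in Sethuraman and Varadhan (2005). By geometric forgetting, $\psi_i(u)=\mathbb E_Q[\sum_{j>i}\chi_j\mid U_i=u]$ has oscillation at most $C$. The Doob martingale of $\log X-\Lambda'(p)$ therefore has a bounded initial value. Its increments

$$\Delta_i=\chi_i+\psi_i(U_i)-\mathbb E_Q[\chi_i+\psi_i(U_i)\mid U_{i-1}]$$

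have bounded conditional fourth moments. Thus $\Lambda''(p)\le CL$, and Lyapunov's condition holds.

Each $\mathbb E_Q[\Delta_i^2\mid\mathcal F_{i-1}]$ is a bounded function of $U_{i-1}$. By geometric forgetting their sum has variance $O(L)$, so its ratio to $\Lambda''(p)$ tends to $1$ in probability. The martingale central limit theorem now applies.

Deleting the last $\lfloor L^{1/4}\rfloor$ terms $\chi_i$ changes $\log X$ by $o(\sqrt L)$ in probability. What remains is asymptotically independent of $U$, again by forgetting. This gives the joint limit.

**The size of $I$.** By (A.1), $|\log m_s|\le CL$. Hence $|\Lambda|\le CL$ on compact sets, and convexity gives $|\Lambda'|\le CL$. So $I\le CL$. Moreover $I(p)=p^2(\Lambda(p)/p)'\ge0$ by Jensen's inequality, and $I'=p\Lambda''\ge cL$. Integrating over $[p/2,p]$ gives $I(p)\ge cL$. ∎

### A.2 Proof of Proposition 3.1

Let $Q=Q_{\alpha_L}$ and $\varsigma^2=\Lambda''(\alpha_L)$. By (3.1) and (3.2),

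$$b^{\alpha_L}=\frac{Ne^{\Lambda(\alpha_L)}}{\sqrt{2\pi}\,\varsigma},\qquad\log b=\Lambda'(\alpha_L)+O(\log L).$$

Define a measure on $\mathbb R\times\mathbb S$ by $\mu_L=\sqrt{2\pi}\,\varsigma\,Q\big((\log(X/b),U)\in\cdot\big)$. Since $G_L(0,\cdot)=0$, a change of measure gives

$$N\,\mathbb E\,G_L(X/b,U)=\int e^{-\alpha_Lz}G_L(e^z,u)\,\mu_L(dz,du).\tag{A.7}$$

Let $g$ be a Schwartz function whose Fourier transform $\hat g$ has compact support, and let $\phi\in C(\mathbb S)$. By Fourier inversion,

$$\int g(z)\phi(u)\,d\mu_L=\frac1{\sqrt{2\pi}}\int\hat g(t/\varsigma)\,\mathbb E_Q\big[e^{\mathrm it\log(X/b)/\varsigma}\phi(U)\big]\,dt.$$

By (A.6), the integrand is bounded by $Ce^{-ct^2}$. By Lemma 3.1 it tends to $\hat g(0)e^{-t^2/2}\int\phi\,d\Gamma$. So the left side tends to $\int g\,dz\int\phi\,d\Gamma$.

Apply the same bound to the translates of one such function $g\ge\mathbf 1_{[0,1]}$. This gives

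$$\sup_{z\in\mathbb R}\mu_L([z,z+1]\times\mathbb S)\le C.\tag{A.8}$$

Every vague limit point of $\mu_L$ is therefore tempered and agrees with $\operatorname{Leb}\otimes\Gamma$ on all the products $g\phi$. The functions $g$ are dense in Schwartz space, so $\mu_L\to\operatorname{Leb}\otimes\Gamma$ vaguely.

The integrand in (A.7) converges locally uniformly and is bounded by $Ce^{-c|z|}$. By (A.8) we may pass to the limit. Substituting $r=e^z$ finishes the proof. ∎

### A.3 Proof of Theorem 3.1

We first compare the two terms of (2.2). Since $(\Lambda(p)/p)'=I(p)/p^2$ and $\mathbb EX=\mathbb EX'=1$,

$$\begin{aligned}
\log\big(N^{1/p-1}\|X\|_p\big)&=-\int_1^p\frac{\log N-I(t)}{t^2}\,dt,\\
\log\big(N^{1/p-1}\|X'\|_p\big)&=-\int_1^p\frac{\log N-I(t/2)}{t^2}\,dt.
\end{aligned}\tag{A.9}$$

Recall that $I$ and $I'$ are of order $L$ on compact sets. The first identity gives $\varepsilon\le e^{-cL}$ for $\alpha\notin\{1,2\}$. It also gives $2\log\mathbb E\sqrt X=-\int_{1/2}^1I(t)t^{-2}dt\le-cL$.

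Put $d_p=N^{1/p-1}\|X'\|_p$. As $I(t)-I(t/2)\ge cL$, the two identities give

$$\begin{aligned}
&d_p\to0&&\text{for fixed }1<p<\min(2,2\alpha),\\
&d_{\min(\alpha_L,2)}=o(\varepsilon)&&\text{if }\alpha>1,\ \alpha\ne2.
\end{aligned}\tag{A.10}$$

On bounded sets, the first three derivatives of $\ell_0$ are bounded by $C(1+X')$, because $\sqrt X\le X'$. Take $O(N)$ independent copies of such a derivative, evaluated at deterministic points. By (T1), their centred partial sums divided by $N$ have expected maximum $O(d_p)$.

Theorem 3.1 is a special case of the next lemma. Here and below, $v_k$ denotes deterministic points such that $v_{\lfloor t/\eta\rfloor}$ converges locally uniformly to a continuous path $v(t)$.

**Lemma A.2.** *Let $\alpha>1$, $\alpha\ne2$, and*

$$Z^L_t=-\frac\eta\varepsilon\sum_{k<\lfloor t/\eta\rfloor}(\nabla\hat\ell_k-\nabla f_L)(v_k).$$

*Then $Z^L\Rightarrow Z$, where $Z$ is as in Theorem 4.1 with $v$ in place of $\bar w$. If $\alpha<2$, then also $\mathbb E\sup_{t\le T}|Z^L_t|\le C_T$.*

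*Proof.* By (A.10), the expected supremum of the contribution of $\ell_0$ tends to zero. The rest is a sum of independent centred terms $-X\nabla q(v_k,U)/b$, with $b=N\varepsilon$. There are $N$ such terms per unit time.

Let $\alpha<2$. Fix $\vartheta\in\mathbb R^d$, and put $\phi_w(u)=-\langle\vartheta,\nabla q(w,u)\rangle$ and $\zeta=X\phi_w(U)/b$. Proposition 3.1 gives, locally uniformly in $w$,

$$N\,\mathbb E[e^{\mathrm i\zeta}-1-\mathrm i\zeta]\to\psi_w(\vartheta):=\int\big(e^{\mathrm ir\phi_w(u)}-1-\mathrm ir\phi_w(u)\big)\,d\mu.$$

Since $\mathbb EX^{\alpha_L}\ge1$, we have $b^{\alpha_L}\ge cN/\sqrt L$. Hence $(\mathbb E\zeta)^2\le Cb^{-2}=o(1/N)$, and

$$\log\mathbb Ee^{\mathrm i(\zeta-\mathbb E\zeta)}=\big(\psi_w(\vartheta)+o(1)\big)/N.$$

Summing over the samples in $(s_L,t_L]$ gives the limit $\int_s^t\psi_{v(t')}(\vartheta)\,dt'$. Now apply (T2).

For the moment bound, Proposition 3.1 gives $N\,\mathbb E\min(X/b,(X/b)^2)\le C$. Split each term according to whether $X\le b$, and centre both parts. Use Doob's $L^2$ inequality for the first part and the triangle inequality for the second.

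Let $\alpha>2$, so that $b^2=N\,\mathbb EX^2$. We have $\mathbb EX^2\to\infty$. Thus $N$ times the covariance of one term tends to $\int\nabla q\nabla q^\top d\Gamma$, locally uniformly in $w$. For fixed $2<p<\alpha$, (A.9) gives $N^{1/p}\|X\|_p/b\to0$. This is Lyapunov's condition, and (T2) applies again. ∎

*Proof of Theorem 3.1.* Take $B=1$, $v_k=w$ and $t=1$ in Lemma A.2. For a scaling direction $v$, we have $\langle v,\nabla q(w,u)\rangle=|M(w)u|^2\ge0$. This function is positive $\nu$-almost everywhere, and $\Gamma\ge c\nu$. So the projection is non-degenerate, and (2.1) gives $\theta=1$. ∎

### A.4 Proofs of Theorems 4.1 and 4.3

We begin with the law of large numbers that produces the bias.

**Lemma A.3.** *For $j=1,2$, in probability and uniformly on $[0,T]$,*

$$\eta\sum_{k<\lfloor t/\eta\rfloor}\nabla^j\hat\ell_k(v_k)\to\int_0^t\nabla^jf^\tau(v(s))\,ds,\qquad\eta\sum_{k<\lfloor t/\eta\rfloor}s_k(\nabla\hat\ell_k-\nabla f_L)(v_k)\to0.$$

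*Proof.* By (A.10), the terms from $\ell_0$ may be replaced by their means, which converge to $\nabla^jf_{\rm fit}$.

The proof of (A.8), applied with $p=1$, shows that $Q_1(\log X\in[z,z+1])\le C/\sqrt L$ for all $z$. Summing geometric series gives

$$\begin{aligned}
N\,\mathbb P(X>N)&=\mathbb E_{Q_1}[N/X;\,X>N]\le C/\sqrt L,\\
N^{-1}\mathbb E[X^2;\,X\le N]&=\mathbb E_{Q_1}[X/N;\,X\le N]\le C/\sqrt L.
\end{aligned}$$

By the first bound, with probability tending to one no sample up to time $T$ has $X>N$. By the second bound and Doob's inequality, the truncated terms $X\mathbf 1_{X\le N}\nabla^jq$ may be replaced by their means.

Since $I(1)=\Lambda'(1)$, Lemma 3.1, applied along subsequences, gives

$$\mathbb E[XUU^\top;\,X\le N]=\mathbb E_{Q_1}[UU^\top;\,\log X\le\log N]\to\Phi(\tau)\Sigma.$$

As $q$ is linear in $uu^\top$, the first limit follows.

For the second limit, make the same replacements conditionally on the signs. What remains is $\eta\sum_ks_kc_k$ with bounded deterministic vectors $c_k$. Its maximum is $O(\sqrt\eta)$ in $L^2$. ∎

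Fix $T$ and a ball containing the unit neighbourhood of the limiting path. On this ball, the first three derivatives of $\hat\ell_k$ are bounded by $R_k$, the batch average of $C(1+X'+X)$. The $R_k$ are independent with bounded means, so

$$\Pi=\prod_{k<\lfloor T/\eta\rfloor}(1+\eta R_k)\qquad\text{satisfies}\qquad\mathbb E\Pi\le C_T.\tag{A.11}$$

We use the discrete Gronwall inequality in the following form. If $|e_m|\le z+\eta\sum_{k<m}R_k|e_k|$ for all $m$ up to some index, then $|e_m|\le z\Pi$ up to that index.

*Proof of Theorem 4.3.* Let $v$ be the flow of $f^\tau$, and put $v_k=v(k\eta)$ and $e_k=w_k-v_k$. By Lemma A.3,

$$e_m=-\eta\sum_{k<m}\big(\nabla\hat\ell_k(w_k)-\nabla\hat\ell_k(v_k)\big)+o_{\mathbb P}(1),$$

uniformly in $m\le T/\eta$. Up to and including the first index with $|e_m|>1$, Gronwall's inequality gives $|e_m|\le o_{\mathbb P}(1)\Pi$. So with probability tending to one there is no such index, and (i) follows.

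For (ii), take $v$ to be the flow of $f$, use the second limit in Lemma A.3, and replace $R_k$ by $R_k+C$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 with $v_k=\bar w_k$. Write $Y_k$ and $Z_k$ for the values of $Y^L$ and $Z^L$ at time $k\eta$. Then

$$Y_m=Z_m-\frac\eta\varepsilon\sum_{k<m}\big(\nabla\hat\ell_k(\bar w_k+\varepsilon Y_k)-\nabla\hat\ell_k(\bar w_k)\big).$$

As before, with probability tending to one the iterates stay in the ball and $\max|Y_m|\le\Pi\max|Z_m|$. Thus $\max|Y_m|$ is tight, and so is the total variation of $Y^L-Z^L$. Taylor's formula gives

$$Y_m=Z_m-\eta\sum_{k<m}\nabla^2\hat\ell_k(\bar w_k)Y_k+O\big(\varepsilon\Pi\max_k|Y_k|^2\big).$$

We next replace the random Hessians by $\nabla^2f(\bar w_k)$. Put $E_m=\eta\sum_{k<m}(\nabla^2\hat\ell_k-\nabla^2f)(\bar w_k)$. Its total variation $\mathrm{TV}(E)$ is tight. Since $\tau=\infty$, Lemma A.3 gives $\max|E_m|\to0$ in probability.

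Fix $\delta>0$. By $J_1$-tightness, $Z^L$ is uniformly within $\delta$ of a step process with tight total variation. Hence $Y^L$ is within $\delta$ of a process $Y'$ with $Y'_0=0$ and tight total variation. Summation by parts gives

$$\max_m\Big|\sum_{k<m}(E_{k+1}-E_k)Y_k\Big|\le2\max_m|E_m|\,\mathrm{TV}(Y')+\delta\,\mathrm{TV}(E).$$

Letting $L\to\infty$ and then $\delta\to0$ shows that the left side tends to zero in probability. Consequently, uniformly on $[0,T]$,

$$Y^L_t=Z^L_t-\int_0^t\nabla^2f(\bar w(s))\,Y^L_s\,ds+o_{\mathbb P}(1).$$

The solution of this linear equation depends continuously on its input in the $J_1$ topology. Lemma A.2 completes the proof. ∎

### A.5 Proof of Theorem 4.2

The new normalisation replaces $X$ by $X/\varepsilon$ in (2.2) and in $\ell_0$, and leaves $X'$ unchanged. The dataset is finite and $q$ is linear in $uu^\top$. So SGD has the form in (T3), with finitely many driving processes. Each is a sum over the samples $j\le B\lfloor t/\eta\rfloor$.

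The quadratic term is driven by $b^{-1}\sum_jX_jU_jU_j^\top$. Apply Proposition 3.1 to $G(r,u)=e^{\mathrm ir\langle\Theta,uu^\top\rangle}-1$, where $\Theta$ is a matrix. By (T2), this driver converges to $\int_0^t\!\int r\,uu^\top d\mathcal P$. Its total variation is at most its trace, and is therefore tight.

In (P), the other driver is $N^{-1}\sum_jX'_jy_jU_j^\top$. It has bounded expected variation, and it converges uniformly to $tA$ by (T1) and (A.10).

In (S), the term $\frac12|\Psi-y|^2$ is driven by the counts of the data points divided by $N$. These obey the ordinary law of large numbers. The drivers of the cross term have expected variation $O(\mathbb E\sqrt{X/\varepsilon})$. Since $1/2<\alpha<1$,

$$\big(\mathbb E\sqrt{X/\varepsilon}\big)^2\le\|X\|_{\alpha_L}/\varepsilon\le CL\,N^{1-1/\alpha_L}\to0.$$

All drivers except the first have deterministic continuous limits, so the drivers converge jointly. Now apply (T3). ∎

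### A.6 Proof of Theorem 4.4

The losses are quadratic, so $\lfloor1/\eta\rfloor$ steps of SGD act as a random affine map $w\mapsto P_Lw+\beta_L$. The bound $\|\nabla^2\hat\ell_k\|\le R_k$ is now global, and we may assume that $|\nabla\hat\ell_k(0)|\le R_k$. With $T=1$ in (A.11), it follows that $\|P_L\|\le\Pi$ and $|\beta_L|\le\Pi$.

Let $H^\tau=\nabla^2f^\tau$, which is positive definite. Apply Theorem 4.3 from the origin and from each basis vector. In probability,

$$P_L\to e^{-H^\tau},\qquad\beta_L\to(\mathrm{Id}-e^{-H^\tau})w_*^\tau.$$

By (A.11), $\|P_L\|^{1/2}$ is uniformly integrable. Hence there is $r_0<1$ such that $\mathbb E\|P_L\|^{1/2}\le r_0$ for large $L$.

Take independent copies $(P^{(j)},\beta^{(j)})$ of $(P_L,\beta_L)$ and form

$$\sum_{j\ge1}P^{(1)}\cdots P^{(j-1)}\beta^{(j)}.\tag{A.12}$$

The $j$-th term has moment of order $1/2$ at most $Cr_0^{j-1}$. So the series converges almost surely, and its tails are small in probability uniformly in $L$. Also $P^{(1)}\cdots P^{(j)}\to0$.

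The law $\pi_L$ of (A.12) is therefore the unique invariant law of the $\lfloor1/\eta\rfloor$-step chain. Its image under one SGD step is also invariant for that chain, and so equals $\pi_L$. Thus $\pi_L$ is the unique stationary law of SGD.

*(i)* Passing to the limit term by term in (A.12) gives $\pi_L\Rightarrow\delta_{w_*^\tau}$. In (P) we have $f^\tau(w)=\frac12\Phi(\tau)w^\top\Sigma w-Aw$, which gives the two formulas.

*(ii)* In the coordinate $\varepsilon^{-1}(w-w_{*,L})$, the affine map has linear part $P_L$. Its constant term is $Y_1^L$, computed from the initial point $w_{*,L}$. Gronwall's inequality, Cauchy–Schwarz and Lemma A.2 give

$$\mathbb E|Y^L_1|^{1/2}\le(\mathbb E\Pi)^{1/2}\Big(\mathbb E\sup_{t\le1}|Z^L_t|\Big)^{1/2}\le C.$$

We may again pass to the limit term by term, now by Theorem 4.1. The limit is $\sum_je^{-(j-1)H}Y_1^{(j)}$, which has the law of $\int_0^\infty e^{-Ht}dZ_t$. This law is centred and $\alpha$-stable, with characteristic exponent

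$$\int_0^\infty\psi_{w_*}(e^{-Ht}\vartheta)\,dt.$$

Suppose that it were symmetric. Then this exponent would be real for every $\vartheta$. Replacing $\vartheta$ by $e^{-Hs}\vartheta$ and differentiating at $s=0$ would show that $\psi_{w_*}$ is real. But $\langle w_*,Z_1\rangle$ is non-degenerate with skewness $-1$, a contradiction.

Some projection of the limit is therefore non-degenerate with skewness $\theta\ne0$. Put $\gamma=\arctan(\theta\tan(\pi\alpha/2))$, so that $0<|\gamma|\le\pi-\pi\alpha/2$. For $t>0$, the characteristic function of this projection is $\exp(-ct^\alpha e^{-\mathrm i\gamma})$.

By Fourier inversion, the projection is positive with probability $\frac12+\frac\gamma{\pi\alpha}\ne\frac12$. The derivative of its density at zero is a positive multiple of $\sin(2\gamma/\alpha)\ne0$. So zero is neither its median nor its mode.

If $n=1$, the projection on $\operatorname{sgn}(w_*)$ has $\theta=-1$. Then $\gamma=\pi-\pi\alpha/2$, and the probability above equals $1/\alpha$. ∎

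### A.7 Proof of Proposition 4.1

*(i)* Write the current hidden weights as $\lambda W_i$, and keep $m_1,m_2$ at their initial values. By homogeneity the output is $\rho\,w\,h_L$, as in (P). A common step-size on the original weights induces step-size $\eta$ on $w$ and $\eta\gamma_L$ on each $W_i$, where

$$\gamma_L=\rho^2\lambda^{-2L-2}\le e^{CL}\lambda^{-2L}.$$

We have $\mathbb E\prod_i(1+|\xi_i|)\le e^{CL}$, and $N\le e^{CL}$ because $\alpha<\infty$. Markov's inequality and a union bound give a constant $C_1$ such that, with probability tending to one, every sample up to time $T$ has $\prod_i(1+|\xi_i|)\le e^{C_1L}$.

Work on this event, and stop when $|w|>e^L$ or some $W_i$ has moved by more than $1$. Before then, each sampled gradient $\nabla_{W_i}\ell$ has norm at most $e^{C_2L}$. Moreover,

$$\nabla_w\ell=w\,h_Lh_L^\top/m_2-y\,h_L^\top/m_1$$

is $e^{C_2L}$-Lipschitz in the hidden weights, for the maximum norm over layers. The constant $C_2$ does not depend on $\lambda$.

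The hidden weights thus move by at most $T\gamma_Le^{C_2L}$. By Gronwall's inequality, $w_k$ differs from the iterate with fixed hidden weights by at most $T^2\gamma_Le^{2C_2L}\Pi$. For large $\lambda$, both bounds are $o_{\mathbb P}(e^{-C_3L})$ for any prescribed $C_3$. So with probability tending to one no stopping occurs. Since $\varepsilon\ge e^{-CL}$, both theorems carry over.

*(ii)* While the weights are positive, the output is their product times the output of the network with unit weights. Equal weights then receive equal gradients and remain equal. In the coordinate $w$, the recursion is exactly (2.3) for (P) with

$$M_L(w)=\big(1+w/(L+1)\big)^{L+1},$$

which converges to $e^w$ in $C^3_{\rm loc}$. The two theorems apply to this recursion. They show that $w_k$ stays bounded up to time $T$ with probability tending to one, so the weights do remain positive. ∎
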